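\documentclass[11pt]{article}
\usepackage{amsfonts,amsmath,amssymb,fullpage,hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\medskip}
\numberwithin{equation}{section}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\id}{\operatorname{id}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bD}{\mathbb{D}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\rec}[1]{\left\Vert #1\right\Vert_{\mathrm{rec}}}

\begin{document}

\title{\textbf{Converse theorems for recoverability\\ in quantum information theory}}
\author{Claude}
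\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Recoverability theorems bound a conditional mutual information, or a decrease of quantum relative entropy, from below by the negative logarithm of a recovery fidelity. For a single recovery step the gap can be arbitrarily large. We show that, for finite-dimensional systems, the gap per copy vanishes when many copies are processed in suitably chosen steps. Suppose that a Haar-random unitary scrambles the $A$ systems of $n$ copies of an arbitrary state $\rho_{ABC}$, and that the resulting qubits are lost one at a time. With high probability, and up to $o(n)$ exceptions, $nI(A;B|C)/2$ of these qubits have an optimal recovery fidelity tending to $1/4$, which is the value attained by guessing, and the others have a fidelity tending to one. The conditional mutual information is therefore the smallest additive, isometrically invariant quantity that obeys the chain rule and the Fawzi--Renner inequality. We prove a similar converse for chains of conversions between pairs of states. It implies that the relative entropy is the only normalized additive function obeying Wilde's recoverability inequality. Finally, we consider recovery rules for positive definite reference states that leave idle systems alone and respect composition with unitaries and with the addition or removal of independent ancillas. Among these, only the twirled Petz map obeys the inequality.
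\end{abstract}

\section{Introduction}

A quantum channel cannot increase the relative entropy of two states, and Petz showed that it preserves a finite relative entropy exactly when its action on both states can be undone \cite{Pet88}. It is natural to hope that the size of the decrease measures how irreversible the channel is. The same hope applies to the conditional mutual information $I(A;B|C)$, which is the decrease in correlations with $B$ caused by the loss of $A$.

One half of this picture is well established. Fawzi and Renner proved that $I(A;B|C)$ is at least the negative logarithm of the fidelity with which $A$ can be restored by acting on $C$ \cite{FR15}. Wilde used complex interpolation to obtain such a bound for every decrease of relative entropy, with a rotated Petz map that restores the reference state perfectly \cite{Wil15}. He also verified that, for a fixed rotation, these maps respect serial and parallel composition, as Li and Winter had requested \cite{LW18}. Junge, Renner, Sutter, Wilde, and Winter then found that one particular average over the rotations, the \textit{twirled Petz map}, works for all inputs at once \cite{JRSWW18}. Stronger remainder terms appear in \cite{BHOS15,SBT17}.

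The other half has looked much less promising. Sutter and Renner gave states for which the optimal Fawzi--Renner bound is an arbitrarily small fraction of the conditional mutual information \cite{SR18}. Taking many copies does not close the gap, because the optimal fidelity is multiplicative \cite{BT16}. Known converse bounds accordingly involve a dimension, a correction for disturbance, or a larger divergence evaluated on specific recovery maps \cite{FR15,SR18,Wil15}. A recent exact formula for the decrease of relative entropy contains a term describing modular dynamics in addition to a recovery term \cite{Yan26}. The conditional mutual information does have operational meanings, as a cost in communication \cite{DY08} or in noise \cite{BBMW18}, but these do not identify it with the quantity in the Fawzi--Renner bound.

The present paper supplies the missing half for finite-dimensional systems. Our starting point is the role of composition in \cite{Wil15}. Entropy decreases add up when processes are run in series or in parallel, so a recoverability inequality may be applied to each step of a long process on many copies, and the bounds summed. We show that the steps can always be chosen so that nothing is lost to leading order, even if each step is reversed by the best possible channel.

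The main result can be described as follows. Scramble the $A$ systems of $n$ copies of a state with a Haar-random unitary, and discard the qubits one after another. With high probability and apart from $o(n)$ exceptions, each qubit is either almost perfectly recoverable or essentially no more recoverable than by a blind guess, and $nI(A;B|C)/2$ of them are of the second kind. For the relative entropy we construct a chain of conversions between pairs of states with a similar property, using one auxiliary bit in total.

These converses lead to uniqueness statements. Every nonnegative, additive, isometrically invariant quantity that obeys the chain rule, and whose smallness guarantees recovery in all dimensions, dominates a positive multiple of the conditional mutual information. The relative entropy is the only normalized additive function for which Wilde's inequality holds. In contrast to the characterizations in \cite{Mat10,WGE17,Gou26}, no continuity is assumed.

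We also determine the recovery map. Surace, Li, and Buscemi recently classified the rules that invert unitaries and respect all serial and parallel compositions \cite{SLB26}. The twirled Petz map is not among them \cite{PB23}. It does leave idle systems alone, and it respects composition with unitaries and with the addition or removal of independent ancillas. For positive definite reference states, we show that no other rule with these weaker properties obeys the recoverability inequality.

Section~\ref{sec:background} collects notation and the results that we quote. Section~\ref{sec:main} contains the main result (Theorem~\ref{thm:main}), and Section~\ref{sec:chains} treats the relative entropy (Theorem~\ref{thm:chain}). Section~\ref{sec:func} concerns the recovery map (Theorem~\ref{thm:map}). We derive exact formulas and the two characterizations in Section~\ref{sec:cor}, and close with open questions in Section~\ref{sec:discuss}.

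\section{Background}\label{sec:background}

All Hilbert spaces are finite-dimensional. We write $|X|$ for the dimension of a system $X$ and $\pi_X$ for its maximally mixed state. For a vector $|\varphi\rangle$, the operator $\varphi_X$ is the marginal of $|\varphi\rangle\langle\varphi|$ on $X$. The symbols $\log$ and $\ln$ denote the binary and natural logarithms. We use the entropy $H(X)_\rho\equiv-\Tr\rho_X\log\rho_X$, the conditional entropy $H(A|C)\equiv H(AC)-H(C)$, the conditional mutual information $I(A;B|C)\equiv H(A|C)-H(A|BC)$, and the relative entropy $D(\rho\Vert\sigma)\equiv\Tr\rho(\log\rho-\log\sigma)$.

The fidelity is $F(\rho,\sigma)\equiv\Vert\sqrt\rho\sqrt\sigma\Vert_1^2$. We freely use its monotonicity under channels, its standard comparison with the trace distance, and Uhlmann's theorem (see \cite{Tom16}). Averaging over the $|X|^2$ Weyl unitaries on $X$ shows that
\begin{equation}
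\theta_{XY}\le|X|^2\,\pi_X\otimes\theta_Y\qquad\text{for all }\theta_{XY}\ge0.\label{eq:weyl}
\end{equation}
The fidelity of recovery \cite{SW15} is
\begin{equation}
F(A;B|C)_\rho\equiv\max_{\cR_{C\to AC}}F\left(\rho_{ABC},\cR_{C\to AC}(\rho_{BC})\right),
\end{equation}
where the maximum is over all channels. Appending $\pi_A$ and using \eqref{eq:weyl} gives the first of the following bounds, and discarding $A_2$ gives the second:
\begin{equation}
F(A;B|C)\ge|A|^{-2},\qquad F(A_1A_2;B|C)\le F(A_1;B|C).\label{eq:trivial}
\end{equation}
The Fawzi--Renner inequality \cite{FR15} states that
\begin{equation}
I(A;B|C)_\rho\ge-\log F(A;B|C)_\rho.\label{eq:FR}
\end{equation}

For a channel $\cN$ and a reference state $\sigma$, the rotated Petz maps are
\begin{equation}
\cR^{P,t}_{\sigma,\cN}(Y)\equiv\sigma^{1/2+it}\cN^\dag\left(\cN(\sigma)^{-1/2-it}\,Y\,\cN(\sigma)^{-1/2+it}\right)\sigma^{1/2-it}.
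\end{equation}
Each is a channel on the support of $\cN(\sigma)$ and takes $\cN(\sigma)$ to $\sigma$. For $\operatorname{supp}\rho\subseteq\operatorname{supp}\sigma$, Wilde's inequality \cite{Wil15} reads
\begin{equation}
D(\rho\Vert\sigma)-D(\cN(\rho)\Vert\cN(\sigma))\ge-\log\sup_{t\in\mathbb R}F\left(\rho,\cR^{P,t}_{\sigma,\cN}(\cN(\rho))\right).\label{eq:wilde}
\end{equation}
By \cite[Theorem 2.1 and Remark 2.2]{JRSWW18}, the inequality
\begin{equation}
D(\rho\Vert\sigma)-D(\cN(\rho)\Vert\cN(\sigma))\ge-\log F\left(\rho,\cR_{\sigma,\cN}(\cN(\rho))\right)\label{eq:universal}
\end{equation}
holds for all such $\rho$ when $\cR_{\sigma,\cN}$ is the twirled Petz map
\begin{equation}
\int_{\mathbb R}dt\,\frac{\pi}{2(\cosh(\pi t)+1)}\,\cR^{P,t/2}_{\sigma,\cN}.\label{eq:twirled}
\end{equation}

We call a quantity \textit{negligible} if it is at most $2^{-cn}$ for some $c>0$ and all large $n$. Here $c$ and the threshold for $n$ may depend on the single-copy state and on fixed parameters such as $\delta$, but on nothing else. The $\eta$-typical projector $P$ of $\rho_X^{\otimes n}$ selects the eigenvalues between $2^{-n(H(X)+\eta)}$ and $2^{-n(H(X)-\eta)}$. Its rank is at most $2^{n(H(X)+\eta)}$, and $\Tr(I-P)\rho_X^{\otimes n}$ is negligible by Hoeffding's inequality.

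We need two results on random matrices. The first is the decoupling theorem \cite[Theorem 3.3]{DBWR14}, specialized to a partial trace and to a conditioning state that is uniform on the support of $\theta_E$.

\begin{theorem}\label{thm:decoupling}
Let $\theta_{ZZ'E}\ge0$ have trace at most one, and let $U$ be a Haar-random unitary on $ZZ'$. Then
\begin{equation}
\E\left\Vert\Tr_{Z'}\{U\theta U^\dag\}-\pi_Z\otimes\theta_E\right\Vert_1\le\left(\frac{|Z|}{|Z'|}\operatorname{rank}(\theta_E)\Tr\theta^2\right)^{1/2}.
\end{equation}
\end{theorem}

The second is the bound on matrix Gaussian series from \cite[Theorem 4.1.1]{Tro15}. The complex case stated here follows from the real case by separating real and imaginary parts.

\begin{theorem}\label{thm:gauss}
Let $B_k$ be finitely many $d_1\times d_2$ matrices, and let $g_k$ be independent standard complex Gaussian variables. Then
\begin{equation}
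\E\Big\Vert\sum_kg_kB_k\Big\Vert_\infty\le\sqrt{2\ln(d_1+d_2)}\,\max\Big\{\Big\Vert\sum_kB_kB_k^\dag\Big\Vert_\infty,\Big\Vert\sum_kB_k^\dag B_k\Big\Vert_\infty\Big\}^{1/2}.
\end{equation}
\end{theorem}

\section{The fidelity of recovery after scrambling}\label{sec:main}

In this section we determine the fidelity of recovery of the qubits of a scrambled system. The setting is as follows.

\begin{definition}\label{def:setting}
Let $\rho_{ABC}$ be a state in which $A$ consists of $a$ qubits, and let $|\psi\rangle_{ABCD}$ purify it. Let $U$ be a Haar-random unitary on the $na$ qubits $A^n=Q_1\cdots Q_{na}$, and set $|\omega\rangle\equiv U|\psi\rangle^{\otimes n}$. For $0\le i<j\le na$, define
\begin{equation}
F_{i,j}\equiv F(Q_{i+1}\cdots Q_j;B^n|Q_1\cdots Q_iC^n)_\omega.
\end{equation}
Finally, set
\begin{equation}
r_-\equiv\tfrac12\left[a+H(A|BC)_\rho\right],\qquad r_+\equiv\tfrac12\left[a+H(A|C)_\rho\right].
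\end{equation}
\end{definition}

Any system $A$ can be embedded into qubits, so the first assumption costs nothing. Note that $0\le r_-\le r_+\le a$ and $r_+-r_-=\frac12I(A;B|C)_\rho$.

The difficulty is to bound $F_{i,j}$ from above, since this requires control of every recovery channel. We do so with a seminorm on the operators on a tripartite system $XQY$. Consider contractions $S:X\to XQE$ and $T:Y\to EQY$, where $E$ is an arbitrary system. Both $S\otimes I_{QY}$ and $I_{XQ}\otimes T$ map $XQY$ into the ordered product $XQEQY$. Define
\begin{equation}
Z_{S,T}\equiv(I_{XQ}\otimes T)^\dag(S\otimes I_{QY}),\qquad\rec W\equiv\sup_{E,S,T}\left|\Tr\{Z_{S,T}W\}\right|.
\end{equation}
Since $Z_{S,T}$ is a contraction, $\rec W\le\Vert W\Vert_1$. Enlarging $X$ or $Y$ does not change $\rec W$, because $S$ and $T$ can be compressed to the original spaces. For a vector $\alpha$ in $XQY$, let $\alpha^\flat$ and $\alpha^\sharp$ be its coefficients arranged as an $|X|\times|QY|$ matrix and as an $|XQ|\times|Y|$ matrix, respectively.

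\begin{lemma}\label{lem:norm}
For every pure state $\omega_{XQYB}$, every operator $\theta_{XY}$, and all finite families of vectors $\alpha_b,\beta_b$ in $XQY$,
\begin{align}
\sqrt{F(Q;B|X)_\omega}&\le\rec{\omega_{XQY}},\label{eq:n1}\\
\rec{\pi_Q\otimes\theta_{XY}}&\le\Vert\theta\Vert_1/|Q|,\label{eq:n2}\\
\Big\Vert\sum_b|\alpha_b\rangle\langle\beta_b|\Big\Vert_{\mathrm{rec}}&\le\sqrt{|X||Y|}\;\Big\Vert\sum_b\alpha_b^\flat\otimes\overline{\beta_b^\sharp}\Big\Vert_\infty.\label{eq:n3}
\end{align}
\end{lemma}

\begin{proof}
Let $S$ be an isometric extension of an optimal recovery channel. Then $(S\otimes I)|\omega\rangle$ purifies the recovered state, with purifying system $EQY$. The vector $|\omega\rangle$ purifies the target state, with purifying system $Y$. Uhlmann's theorem gives an isometry $T$ with $\sqrt{F(Q;B|X)}=|\langle\omega|Z_{S,T}\otimes I_B|\omega\rangle|$, which proves \eqref{eq:n1}.

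In coordinates,
\begin{equation}
\langle x'q'y'|Z_{S,T}|xqy\rangle=\sum_e\langle x'q'e|S|x\rangle\,\overline{\langle eqy|T|y'\rangle}.\label{eq:coords}
\end{equation}
Setting $q'=q$ and summing shows that $\Tr_QZ_{S,T}=(I_X\otimes T)^\dag\,\Sigma\,(S\otimes I_Y)$, where $\Sigma:XQEY\to XEQY$ exchanges the middle factors. This is a contraction, so \eqref{eq:n2} follows.

Define vectors $s_e$ and $t_e$ by $s_e(x,x',q')\equiv\langle x'q'e|S|x\rangle$ and $t_e(q,y,y')\equiv\langle eqy|T|y'\rangle$. By \eqref{eq:coords},
\begin{equation}
\sum_b\langle\beta_b|Z_{S,T}|\alpha_b\rangle=\sum_es_e^{\mathsf T}\Big(\sum_b\alpha_b^\flat\otimes\overline{\beta_b^\sharp}\Big)\overline{t_e}.
\end{equation}
Since $\sum_e\Vert s_e\Vert^2=\Tr S^\dag S\le|X|$ and likewise $\sum_e\Vert t_e\Vert^2\le|Y|$, the Cauchy--Schwarz inequality gives \eqref{eq:n3}.
\end{proof}

The next estimate is the technical core of the paper, and we prove it in Appendix~\ref{app:random}. Its first term comes from applying \eqref{eq:n2} to the average state, and its second from applying \eqref{eq:n3} to the fluctuations.

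\begin{proposition}\label{prop:random}
Let $M=M_1QM_2$ with $|M_1|=|M_2|$ and $|Q|\ge2$. Let $|\varphi\rangle_{MBCD}$ be a vector of norm at most one such that
\begin{equation}
\Vert\varphi_{MC}\Vert_\infty\le\frac K{|M||C|},\qquad\Vert\varphi_{MD}\Vert_\infty\le\frac K{|M||D|}.\label{eq:flat}
\end{equation}
Let $V$ be a Haar-random unitary on $M$. Then, with $X=M_1C$ and $Y=M_2D$,
\begin{equation}
\E\rec{V\varphi_{MCD}V^\dag}\le\frac1{|Q|}+\frac{144\,K\ln(|M||C||D|)}{\sqrt{|M|}}.
\end{equation}
\end{proposition}

Our main theorem is the following.

\begin{theorem}\label{thm:main}
In the setting of Definition~\ref{def:setting}, fix $\delta>0$. There is $c>0$ such that, for all sufficiently large $n$, the following statements hold simultaneously for all $i<j$ with probability at least $1-2^{-cn}$.
\begin{enumerate}
\item[(a)] If $j\le n(r_--\delta)$ or $i\ge n(r_++\delta)$, then $F_{i,j}\ge1-2^{-cn}$.
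\item[(b)] If $n(r_-+\delta)\le i<j\le n(r_+-\delta)$, then
\begin{equation}
2^{-(j-i)}\le\sqrt{F_{i,j}}\le2^{-(j-i)}+2^{-cn}.\label{eq:window}
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
The random variables $1-F_{i,j}$ and $\sqrt{F_{i,j}}-2^{-(j-i)}$ are nonnegative, the latter by \eqref{eq:trivial}. By Markov's inequality and a union bound over at most $(na)^2$ pairs, it suffices to show that their expectations are negligible in the respective ranges. We write $Q=Q_{i+1}\cdots Q_j$, $X=Q_{\le i}C^n$, and $Y=Q_{>j}D^n$.

\textit{Decoupling.} Let $E$ be one of $C,D,BC,BD$, and fix $\delta'>0$. Let $Z$ consist of at most $n\left(\frac12[a+H(A|E)_\psi]-\delta'\right)$ of the qubits. We claim that
\begin{equation}
\E\left\Vert\omega_{ZE^n}-\pi_Z\otimes\psi_E^{\otimes n}\right\Vert_1\quad\text{is negligible.}\label{eq:dec}
\end{equation}
Indeed, let $\theta=P_EP_{AE}\psi_{AE}^{\otimes n}P_{AE}P_E$, where $P_E$ and $P_{AE}$ are the $\delta'/2$-typical projectors. Then $\Vert\theta-\psi_{AE}^{\otimes n}\Vert_1$ is negligible, and $\operatorname{rank}(\theta_{E^n})\Tr\theta^2\le2^{-n(H(A|E)-\delta')}$. The bound in Theorem~\ref{thm:decoupling} is thus at most $2^{-n\delta'/2}$, which proves the claim. Since $\psi$ is pure, the threshold $\frac12[a+H(A|E)]$ equals
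\begin{equation}
r_-\ \text{ for }BC,\qquad r_+\ \text{ for }C,\qquad a-r_-\ \text{ for }D,\qquad a-r_+\ \text{ for }BD.
\end{equation}

\textit{Part (a).} If $j\le n(r_--\delta)$, apply \eqref{eq:dec} to $Z=Q_{\le j}$ and $E=BC$. It shows that $\omega_{XQB^n}$ has negligible expected distance from $\pi_Q\otimes\omega_{XB^n}$, so appending $\pi_Q$ is a suitable recovery channel.

If $i\ge n(r_++\delta)$, apply \eqref{eq:dec} to $Z=Q_{>i}$ and $E=BD$. It shows that $\omega_{QYB^n}$ has negligible expected distance from $\pi_Q\otimes\omega_{YB^n}$. The former state is purified by $|\omega\rangle$. The latter is purified by $|\Phi\rangle_{Q\hat Q}|\omega\rangle_{X'Q'YB^n}$, where $\Phi$ is maximally entangled. Uhlmann's theorem gives an isometry $X\to X'Q'\hat Q$. Discarding $\hat Q$ turns it into a recovery channel with fidelity at least $F(\omega_{QYB^n},\pi_Q\otimes\omega_{YB^n})$.

\textit{Part (b): isolating a block.} Let $c_0>0$ be an exponent for which \eqref{eq:dec} holds with $\delta'=\delta/2$, for both $E=C$ and $E=D$. Put
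\begin{equation}
\gamma\equiv\min\{\delta/2,\,c_0/12\},\qquad m\equiv\lfloor\gamma n\rfloor.
\end{equation}
We may assume that $j-i\le m$. For longer blocks, \eqref{eq:trivial} gives $F_{i,j}\le F_{i,i+m}$, and $2^{-m}$ is negligible.

Let $M_1$ and $M_2$ consist of the $m$ qubits immediately before and after $Q$. Set
\begin{equation}
M=M_1QM_2,\qquad\tilde C=Q_{\le i-m}C^n,\qquad\tilde D=Q_{>j+m}D^n.
\end{equation}
Then $X=M_1\tilde C$, $Y=M_2\tilde D$, and $2^{2m}\le|M|\le2^{3\gamma n}$. Define
\begin{equation}
\kappa_{\tilde C}\equiv\pi_{Q_{\le i-m}}\otimes\psi_C^{\otimes n},\qquad\Lambda_{\tilde C}\equiv|M|^2\Tr_M\left\{\left(\omega_{M\tilde C}-\pi_M\otimes\kappa\right)_+\right\},
\end{equation}
where the subscript $+$ denotes the positive part. Since $j+m\le n(r_+-\delta/2)$, we obtain from \eqref{eq:weyl} and \eqref{eq:dec} that
\begin{equation}
\omega_{M\tilde C}\le\pi_M\otimes(\kappa+\Lambda),\qquad\E\Tr\Lambda\le|M|^22^{-c_0n}\le2^{-c_0n/2}.\label{eq:Lambda}
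\end{equation}
The error term $\Lambda$ acts on $\tilde C$ alone. This is what will let us arrange both conditions in \eqref{eq:flat} at once, although they concern overlapping systems.

\textit{Part (b): flattening.} Let $P$ be the $\gamma/4$-typical projector of $\psi_C^{\otimes n}$, tensored with the identity on $Q_{\le i-m}$. With $\lambda\equiv2^{-(i-m)}2^{-n(H(C)-\gamma/4)}$ we have
\begin{equation}
P\kappa P\le\lambda P,\qquad\lambda\operatorname{rank}P\le2^{\gamma n/2}.
\end{equation}
Regard $P\Lambda P$ as an operator on the range of $P$, and let $P_1\le P$ be its spectral projector for the interval $[0,\lambda]$. Then $\lambda\operatorname{rank}(P-P_1)\le\Tr\Lambda$. Together with \eqref{eq:Lambda}, this gives
\begin{equation}
\Vert P_1\omega_{M\tilde C}P_1\Vert_\infty\le\frac{2\lambda}{|M|},\qquad\Tr(I-P_1)\omega_{\tilde C}\le\Tr(I-P)\kappa+2\Tr\Lambda.\label{eq:cut}
\end{equation}
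Since $i-m\ge n(r_-+\delta/2)$, the same construction applies to $\tilde D$ and yields projectors $P_1'\le P'$ there.

Set $|\varphi\rangle\equiv(P_1\otimes P_1')|\omega\rangle$. We have
\begin{equation}
\Vert|\omega\rangle-|\varphi\rangle\Vert^2\le\Tr(I-P_1)\omega_{\tilde C}+\Tr(I-P_1')\omega_{\tilde D},
\end{equation}
so $\E\Vert|\omega\rangle-|\varphi\rangle\Vert$ is negligible. Moreover, $\varphi_{M\tilde C}\le P_1\omega_{M\tilde C}P_1$ and $\varphi_{M\tilde D}\le P_1'\omega_{M\tilde D}P_1'$. By \eqref{eq:cut}, for every $U$ the vector $\varphi$ satisfies \eqref{eq:flat} with $K=2^{1+\gamma n/2}$, where the ranges of $P$ and $P'$ play the roles of $C$ and $D$.

\textit{Part (b): conclusion.} Let $V$ be a Haar-random unitary on $M$, independent of $U$. Since $VU$ is Haar-random, $V|\omega\rangle$ has the same distribution as $|\omega\rangle$. We apply \eqref{eq:n1}, then the bound $\rec{\cdot}\le\Vert\cdot\Vert_1$, and then Proposition~\ref{prop:random} for each fixed $U$:
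\begin{align}
\E\sqrt{F_{i,j}}&\le\E\rec{V\omega_{M\tilde C\tilde D}V^\dag}\le\E\rec{V\varphi_{M\tilde C\tilde D}V^\dag}+2\,\E\Vert|\omega\rangle-|\varphi\rangle\Vert\nonumber\\
&\le2^{-(j-i)}+288\,n\ln(|A||C||D|)\,2^{\gamma n/2-m}+2\,\E\Vert|\omega\rangle-|\varphi\rangle\Vert.
\end{align}
The last two terms are negligible, which completes the proof.
\end{proof}

\begin{remark}
A single qubit in the range of part (b) has $F_{i,i+1}\to1/4$, and its conditional mutual information is at most $2$. Hence \eqref{eq:FR} is asymptotically an equality for each such qubit. The same is then true of every stronger lower bound on the conditional mutual information, such as those in \cite{BHOS15,SBT17}.
\end{remark}

\begin{remark}
The thresholds $r_\pm$ are familiar from the decoupling approach to state redistribution \cite{YBW08}, and part (a) is a standard use of that method. Part (b) is the new statement. It cannot be deduced from the conditional mutual information of the qubit in question, as the following example in the spirit of \cite{SR18} shows.

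Let $B$ hold one half of each of $N$ Bell pairs, and let $t$ be uniform on $\{0,\dots,N-1\}$. Give $C$ the value of $t$ and the first $t$ partner qubits, and give $A$ the next partner qubit. Then $I(A;B|C)=2$, the largest value possible for a qubit. Yet $\sqrt{F(A;B|C)}\ge1-1/N$, because for $t\ge1$ the holder of $C$ can hand over its last qubit and lower $t$ by one. Theorem~\ref{thm:main} shows that scrambling defeats every strategy of this kind.
\end{remark}

\section{A converse for differences of quantum relative entropies}\label{sec:chains}

We now turn to \eqref{eq:wilde}. A decrease of relative entropy depends only on the initial and final pairs of states, so we use the language of conversions between pairs \cite{Mat10,BST19,WW19}.

\begin{definition}\label{def:pairs}
A \textit{pair} $x=(\rho,\sigma)$ consists of two states on the same system with $\operatorname{supp}\rho\subseteq\operatorname{supp}\sigma$. We set $D(x)\equiv D(\rho\Vert\sigma)$ and take tensor products of pairs entrywise. For a pair $y=(\rho',\sigma')$, we write $x\to y$ if some channel takes $\rho$ to $\rho'$ and $\sigma$ to $\sigma'$. In that case we define
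\begin{equation}
F(x|y)\equiv\max\left\{F(\rho,\cR(\rho')):\cR\text{ is a channel with }\cR(\sigma')=\sigma\right\}.
\end{equation}
The \textit{unit pair} is the qubit pair $u\equiv(|0\rangle\langle0|,I/2)$, for which $D(u)=1$.
\end{definition}

The rotated Petz maps restore $\sigma$ and can be extended to channels on the whole output space. Hence \eqref{eq:wilde} implies that
\begin{equation}
D(x)-D(y)\ge-\log F(x|y)\qquad\text{whenever }x\to y.\label{eq:wilde-pairs}
\end{equation}
The following theorem divides a conversion into steps for which this bound is nearly attained on average.

\begin{theorem}\label{thm:chain}
Let $x\to y$, and fix $s>0$ and $\delta>0$. For all sufficiently large $n$ there is a chain of pairs
\begin{equation}
x^{\otimes n}\otimes u\to z_0\to z_1\to\cdots\to z_k\to y^{\otimes n}
\end{equation}
with $k\ge n\left[D(x)-D(y)-\delta\right]/s$ and $F(z_{j-1}|z_j)\le2^{-s}+\delta$ for $j=1,\dots,k$.
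\end{theorem}

\begin{proof}
We may assume that $D(x)-D(y)>\delta$, since otherwise $k=0$ suffices. After applying an isometric extension of the channel, we may also assume that $x=(\rho_{BE},\sigma_{BE})$ and $y=(\rho_B,\sigma_B)$. Put $\eta=\delta/4$.

By the quantum Stein lemma \cite{HP91}, for large $n$ there are operators $0\le T_n\le I$ with
\begin{equation}
\Tr T_n\rho_{BE}^{\otimes n}\to1,\qquad\Tr T_n\sigma_{BE}^{\otimes n}\le2^{-n(D(x)-\eta)}.\label{eq:stein}
\end{equation}
By the asymptotic equipartition property for the smooth max-relative entropy \cite[Chapter 6]{Tom16}, there are states on $B^n$ that are dominated by $2^{n(D(y)+\eta)}\sigma_B^{\otimes n}$ and whose trace distance from $\rho_B^{\otimes n}$ tends to zero. Uhlmann's theorem extends them to states $\tilde\rho$ on $B^nE^n$ with
\begin{equation}
\Vert\tilde\rho-\rho_{BE}^{\otimes n}\Vert_1\to0,\qquad\tilde\rho_{B^n}\le2^{n(D(y)+\eta)}\sigma_B^{\otimes n}.\label{eq:aep}
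\end{equation}

Add one dimension to $B^nE^n$, and for $0\le w<1$ define the pair
\begin{equation}
z(w)\equiv\left(\rho_{BE}^{\otimes n}\oplus0,\ \sigma(w)\right),\qquad\sigma(w)\equiv\frac{\sigma_{BE}^{\otimes n}+w\tilde\rho}2\oplus\frac{1-w}2.
\end{equation}
We have $x^{\otimes n}\otimes u\to z(0)$: measure the extra qubit, and move to the added dimension if the outcome is $1$. In the next two conversions, the channel first measures which summand the state occupies.
\begin{itemize}
\item If $w\le w'$, then $z(w)\to z(w')$. On the second summand, prepare $\tilde\rho\oplus0$ with probability $(w'-w)/(1-w)$. In all other cases do nothing.
\item If $w\le2^{-n(D(y)+\eta)}$, then $z(w)\to y^{\otimes n}$. On the first summand, discard $E^n$. On the second, prepare $(\sigma_B^{\otimes n}-w\tilde\rho_{B^n})/(1-w)$, which is a state by \eqref{eq:aep}.
\end{itemize}
We therefore obtain a chain by setting
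\begin{equation}
z_j\equiv z(w_j),\qquad w_j\equiv2^{js-n(D(x)-2\eta)},\qquad k\equiv\left\lfloor n\left[D(x)-D(y)-3\eta\right]/s\right\rfloor.
\end{equation}
For large $n$, this $k$ meets the stated bound.

Now let $\cR$ be any channel with $\cR(\sigma(w_j))=\sigma(w_{j-1})$. We extend operators on $B^nE^n$ by zero. Since $\tilde\rho\le2\sigma(w_j)/w_j$, positivity of $\cR$ and \eqref{eq:stein} give
\begin{equation}
\Tr T_n\cR(\tilde\rho)\le\frac2{w_j}\Tr T_n\sigma(w_{j-1})\le\frac{2^{-n(D(x)-\eta)}+w_{j-1}}{w_j}\le2^{-n\eta}+2^{-s}.
\end{equation}
Monotonicity of the fidelity under the measurement $\{T_n,I-T_n\}$ then yields
\begin{equation}
\sqrt{F(z_{j-1}|z_j)}\le\sqrt{2^{-s}+2^{-n\eta}+\Vert\tilde\rho-\rho_{BE}^{\otimes n}\Vert_1}+\sqrt{1-\Tr T_n\rho_{BE}^{\otimes n}}.
\end{equation}
The right-hand side is independent of $j$ and tends to $2^{-s/2}$.
\end{proof}

\begin{remark}
Every conversion in the chain is exact, which is why no continuity assumption will be needed in Corollary~\ref{cor:D}. The chain connects the two pairs, but it need not factorize a prescribed channel between them.
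\end{remark}

\section{Functoriality and uniqueness of the recovery map}\label{sec:func}

For fixed $t$, the maps $\cR^{P,t}_{\sigma,\cN}$ respect serial and parallel composition \cite[Section 4]{Wil15}. Averaging over $t$ preserves these properties whenever the recovery map of one of the two channels is independent of $t$. We show that a small part of this surviving structure, together with \eqref{eq:universal}, determines the recovery map. All reference states in this section are positive definite.

\begin{definition}\label{def:natural}
An \textit{elementary step} $\cS$ at a reference state $\sigma$, with \textit{reverse} $\cS^-$, is one of the following:
\begin{itemize}
\item a unitary channel, reversed by its inverse;
\item appending a positive definite state $\omega$, reversed by discarding it;
\item if $\sigma=\sigma'\otimes\omega$, discarding the second factor, reversed by appending $\omega$.
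\end{itemize}
A \textit{recovery rule} assigns a channel $\cR_{\sigma,\cN}$, from the output of $\cN$ to its input, to every state $\sigma>0$ and channel $\cN$ with $\cN(\sigma)>0$. The rule is \textit{natural} if
\begin{align}
\cR_{\sigma\otimes\omega,\,\cN\otimes\id}&=\cR_{\sigma,\cN}\otimes\id,\label{eq:nat1}\\
\cR_{\sigma,\,\cN\circ\cS}&=\cS^-\circ\cR_{\cS(\sigma),\cN},\qquad\cR_{\sigma,\,\cT\circ\cN}=\cR_{\sigma,\cN}\circ\cT^-\label{eq:nat2}
\end{align}
for all states $\omega>0$ and all elementary steps $\cS$ at $\sigma$ and $\cT$ at $\cN(\sigma)$.
\end{definition}

\begin{theorem}\label{thm:map}
The twirled Petz map \eqref{eq:twirled} is the only natural recovery rule that satisfies \eqref{eq:universal} for all states $\rho$ and all $\sigma,\cN$ in its domain.
\end{theorem}

\begin{proof}
Direct substitution gives $\cR^{P,t}_{\sigma,\cS}=\cS^-$ for every elementary step and every $t$. The composition properties from \cite{Wil15} then show that \eqref{eq:twirled} is natural, and it satisfies \eqref{eq:universal} by \cite{JRSWW18}. It remains to prove that any two natural rules $\cR$ and $\cR'$ satisfying \eqref{eq:universal} coincide.

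Taking $\rho=\sigma$ shows that both rules restore $\sigma$ from $\cN(\sigma)$. We call a composition of elementary steps a \textit{circuit}. Its reverse is the circuit formed by the reversed steps in the opposite order, and \eqref{eq:nat2} extends to circuits.

\textit{Step 1: natural rules are affine.} We adapt the controlled-swap argument of \cite{SLB26}, where full parallel composition is assumed. Let $\cN_0$ and $\cN_1$ both take $\sigma$ to $\tau$, and let $0<\lambda<1$. Let $\cS$ append a copy of $\sigma$ and a qubit in the state $\operatorname{diag}(1-\lambda,\lambda)$, and then swap the two systems conditioned on the qubit. Let $\cT$ perform the controlled swap on the outputs and discard everything but the first output. Then
\begin{equation}
(1-\lambda)\cN_0+\lambda\cN_1=\cT\circ(\cN_0\otimes\cN_1\otimes\id)\circ\cS.
\end{equation}
Write $\cR_{01}$ for $\cR_{\sigma\otimes\sigma,\,\cN_0\otimes\cN_1}$. By naturality, the recovery map of the mixture is
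\begin{equation}
Y\mapsto(1-\lambda)\Tr_2\cR_{01}(Y\otimes\tau)+\lambda\Tr_1\cR_{01}(\tau\otimes Y).
\end{equation}
By \eqref{eq:nat2}, the map $Y\mapsto\Tr_2\cR_{01}(Y\otimes\tau)$ is the recovery map of $X\mapsto\Tr_2(\cN_0\otimes\cN_1)(X\otimes\sigma)$, which is $\cN_0$. The second term similarly involves $\cR_{\sigma,\cN_1}$. This proves affinity.

\textit{Step 2: the difference of the rules.} Let $\mathcal V(\sigma,\tau)$ be the complex space of linear maps $\cL$, from operators on the system of $\sigma$ to operators on the system of $\tau$, such that $\cL(\sigma)=0$ and $\Tr\circ\cL=0$. It is the complexification of its Hermiticity-preserving part.

The channel $\tau\Tr$ has a positive definite Choi operator. Hence $\tau\Tr+\cL$ is a channel for every sufficiently small Hermiticity-preserving $\cL\in\mathcal V(\sigma,\tau)$. By \eqref{eq:nat2}, both rules assign $\sigma\Tr$ to $\tau\Tr$. Step 1 thus gives linear maps $\Delta:\mathcal V(\sigma,\tau)\to\mathcal V(\tau,\sigma)$ such that
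\begin{equation}
\cR_{\sigma,\cN}-\cR'_{\sigma,\cN}=\Delta(\cN-\tau\Tr)\qquad\text{whenever }\cN(\sigma)=\tau.
\end{equation}
Taking differences in \eqref{eq:nat1} and \eqref{eq:nat2}, we find for circuits $\cS,\cT$ with matching reference states that
\begin{equation}
\Delta(\cL\otimes\id)=\Delta(\cL)\otimes\id,\qquad\Delta(\cT\cL\cS)=\cS^-\Delta(\cL)\cT^-.\label{eq:Delta}
\end{equation}
We must show that $\Delta=0$.

\textit{Step 3: reduction to a scalar function.} Write $e_{kl}=|k\rangle\langle l|$, $X_{kl}=\langle k|X|l\rangle$, and $\kappa_r=\operatorname{diag}(1,r)/(1+r)$ for $r>0$. With $Z=\operatorname{diag}(1,i)$, define the qubit maps
\begin{equation}
\Pi(X)\equiv X_{01}e_{01}=\frac14\sum_{m=0}^3i^mZ^mXZ^{-m},\qquad\Pi'(X)\equiv X_{10}e_{10}=\frac14\sum_{m=0}^3i^mZ^{-m}XZ^m.
\end{equation}
For $\cL\in\mathcal V(\kappa_r,\kappa_s)$ we have $\Pi\cL\Pi=[\cL(e_{01})]_{01}\,\Pi$, and \eqref{eq:Delta} gives $\Delta(\Pi\cL\Pi)=\Pi'\Delta(\cL)\Pi'$. Let $c(r,s)\equiv[\Delta(\Pi)(e_{10})]_{10}$, where $\Pi$ is regarded as an element of $\mathcal V(\kappa_r,\kappa_s)$. It follows that $[\Delta(\cL)(e_{10})]_{10}=c(r,s)[\cL(e_{01})]_{01}$.

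Now let $\cL\in\mathcal V(\sigma,\tau)$ be arbitrary, and let $\cS$ and $\cT$ be circuits taking $\sigma$ to $\kappa_r$ and $\tau$ to $\kappa_s$. Applying the last identity to $\cT\cL\cS^-$ gives
\begin{equation}
\left[\cS\Delta(\cL)\cT^-(e_{10})\right]_{10}=c(r,s)\left[\cT\cL\cS^-(e_{01})\right]_{01}.\label{eq:multiplier}
\end{equation}

We use the following circuits. Let $v,w$ be orthonormal eigenvectors of $\sigma\otimes\omega$ with eigenvalues $p,q$, and put $r=q/p$. Append $\omega$ and $\kappa_r$. Then exchange $|v\rangle|1\rangle$ with $|w\rangle|0\rangle$, which preserves the reference state, and discard everything but the qubit. Summing over an eigenbasis containing $v$ and $w$ shows that this circuit $\cS$ satisfies
\begin{equation}
[\cS(X)]_{01}=\langle v|X\otimes\omega|w\rangle,\qquad\cS^-(e_{01})=(p+q)\Tr_2|v\rangle\langle w|.\label{eq:gadget}
\end{equation}
The same formulas hold for the index $10$ with $v$ and $w$ exchanged.

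Write $\sigma=\sum_k\sigma_ke_{kk}$ in an eigenbasis, and let $k\ne l$. With trivial $\omega$, $v=|k\rangle$, and $w=|l\rangle$, the expressions in \eqref{eq:gadget} are $X_{kl}$ and $(\sigma_k+\sigma_l)e_{kl}$. With $\omega=\sigma$ and $v,w=(|kl\rangle\pm|lk\rangle)/\sqrt2$, we have $r=1$, and for either index they are
\begin{equation}
\tfrac12(\sigma_lX_{kk}-\sigma_kX_{ll})\qquad\text{and}\qquad\sigma_k\sigma_l(e_{kk}-e_{ll}).\label{eq:diag}
\end{equation}
The functionals so obtained span those that vanish on $\sigma$, and the operators span the traceless ones. The same holds for $\tau$. If $c$ vanishes identically, then \eqref{eq:multiplier} shows that $\Delta(\cL)$ sends every traceless operator to a multiple of $\sigma$. Since $\Delta(\cL)\in\mathcal V(\tau,\sigma)$, this forces $\Delta(\cL)=0$.

Next apply \eqref{eq:multiplier} to $\Pi\otimes\id\in\mathcal V(\kappa_1\otimes\kappa_r,\,\kappa_{s/r}\otimes\kappa_r)$. On both sides take trivial $\omega$, $v=|00\rangle$, and $w=|11\rangle$. By \eqref{eq:Delta} and \eqref{eq:gadget}, the result says that $c(r,s)$ is a positive multiple of $c(1,s/r)$. So it suffices to prove that $c(1,s)=0$ for all $s>0$.

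\textit{Step 4: using the inequality.} Let $\tau=\kappa_s$, and fix a positive definite qubit operator $G$ with $G_{01}\ne0$. For small $\varepsilon>0$ set
\begin{equation}
\sigma=e_{00}\otimes(\tau-\varepsilon G)+e_{11}\otimes\varepsilon G,\qquad\cN=\Tr_1,\qquad M_\varepsilon\equiv\cR_{\sigma,\cN}^\dag(e_{11}\otimes I).
\end{equation}
Define $M_\varepsilon'$ in the same way from $\cR'$. For a unit vector $\phi$ and $\rho=e_{00}\otimes|\phi\rangle\langle\phi|$, the fidelity in \eqref{eq:universal} is at most $1-\langle\phi|M_\varepsilon|\phi\rangle$. The left-hand side of \eqref{eq:universal} is $\langle\phi|\log\tau-\log(\tau-\varepsilon G)|\phi\rangle$. Since $-\ln(1-x)\ge x$, we obtain
\begin{equation}
\ln\tau-\ln(\tau-\varepsilon G)-M_\varepsilon\ge0.\label{eq:positive}
\end{equation}
We have $\Tr\tau M_\varepsilon=\varepsilon\Tr G$, because $\cR_{\sigma,\cN}(\tau)=\sigma$. Also $\Tr\tau[\ln\tau-\ln(\tau-\varepsilon G)]=\varepsilon\Tr G+O(\varepsilon^2)$. The positive operator in \eqref{eq:positive} thus has expectation $O(\varepsilon^2)$ in the fixed positive definite state $\tau$, and so it has norm $O(\varepsilon^2)$. The same holds for $\cR'$, whence
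\begin{equation}
M_\varepsilon-M_\varepsilon'=O(\varepsilon^2).\label{eq:second}
\end{equation}

Finally, choose an eigenbasis $\{|k\rangle\}$ of $\sigma$ that respects its two blocks, and let $Y=(\cR_{\sigma,\cN}-\cR'_{\sigma,\cN})(e_{10})$. Apply \eqref{eq:multiplier} with $\cL=\cN-\tau\Tr$, $\cT=\id$, and the circuits of \eqref{eq:diag}:
\begin{equation}
\sigma_lY_{kk}-\sigma_kY_{ll}=2c(1,s)\,\sigma_k\sigma_l\left[\cN(|k\rangle\langle k|-|l\rangle\langle l|)\right]_{01}.
\end{equation}
Summing over $l$, and using $\Tr Y=0$ and $\tau_{01}=0$, gives $Y_{kk}=2c(1,s)\sigma_k[\cN(|k\rangle\langle k|)]_{01}$. Summing this over the eigenvectors in the second block gives
\begin{equation}
\left[M_\varepsilon-M_\varepsilon'\right]_{01}=2c(1,s)\,\varepsilon\,G_{01}.
\end{equation}
Comparison with \eqref{eq:second} as $\varepsilon\to0$ shows that $c(1,s)=0$.
\end{proof}

\begin{remark}
The rule is not assumed to be continuous, linear in $\cN$, or built from Petz maps. The square roots, the rotations, and the probability density in \eqref{eq:twirled} all follow from naturality and \eqref{eq:universal}.
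\end{remark}

\section{Consequences and applications of Theorems~\ref{thm:main} and \ref{thm:chain}}\label{sec:cor}

\subsection{Exact formulas in terms of recovery fidelities}

The two theorems express both entropic quantities through optimal recovery fidelities alone.

\begin{corollary}\label{cor:formula}
For every state $\rho_{ABC}$,
\begin{equation}
I(A;B|C)_\rho=\lim_{n\to\infty}\frac1n\sup\sum_{j=1}^k-\log F(A_j;B^n|A_1\cdots A_{j-1}C^n),\label{eq:formula-I}
\end{equation}
where the supremum is over all $k$ and all isometries $A^n\to A_1\cdots A_k$ applied to $\rho^{\otimes n}$. For all pairs $x\to y$,
\begin{equation}
D(x)-D(y)=\lim_{n\to\infty}\frac1n\sup\sum_{j=1}^k-\log F(z_{j-1}|z_j),\label{eq:formula-D}
\end{equation}
where the supremum is over all chains $x^{\otimes n}\otimes u\to z_0\to\cdots\to z_k\to y^{\otimes n}$.
\end{corollary}

\begin{proof}
By \eqref{eq:FR} and the chain rule, each sum in \eqref{eq:formula-I} is at most $nI(A;B|C)$. Conversely, embed $A$ into qubits and choose $U$ satisfying the conclusions of Theorem~\ref{thm:main}. At least $n[\frac12I(A;B|C)-2\delta]-2$ single qubits then contribute $2-o(1)$ each, and all other terms are nonnegative.

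By \eqref{eq:wilde-pairs}, each sum in \eqref{eq:formula-D} is at most $n[D(x)-D(y)]+1$. For $\delta<1/2$, Theorem~\ref{thm:chain} with $s=1$ gives at least $n[D(x)-D(y)-\delta]$ terms, each at least $-\log(\frac12+\delta)$. In both cases we let $n\to\infty$ and then $\delta\to0$.
\end{proof}

\subsection{Characterization of the conditional mutual information}

Let $J(A;B|C)$ be a nonnegative real function of tripartite states, for which the order of the factors within a composite system is immaterial. Consider the following properties:
\begin{enumerate}
\item[(J1)] $J(A;B|C)$ is unchanged by isometries acting on $A$.
\item[(J2)] $J(A_1A_2;B|C)\ge J(A_1;B|C)+J(A_2;B|A_1C)$.
\item[(J3)] $J(A^n;B^n|C^n)_{\rho^{\otimes n}}\le nJ(A;B|C)_\rho$ for all $n$.
\end{enumerate}
The last two are weak forms of the chain rule and of additivity. We write $J(A;B)$ when $C$ is trivial.

\begin{corollary}\label{cor:I}
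Let $J$ satisfy (J1)--(J3).
\begin{enumerate}
\item Suppose that there are $\theta>0$ and $f\in(0,1)$ such that, in all dimensions, $J(A;B|C)<\theta$ implies $F(A;B|C)\ge f$. Then $J\ge\frac\theta{2k}I$ for every integer $k$ with $4^{-k}<f$.
\item If $J(A;B|C)\ge-\log F(A;B|C)$ for all states, then $J\ge I$.
\item If the hypothesis of item 2 holds and $J(A;B)=2H(B)$ for all pure states of $AB$, then $J=I$.
\end{enumerate}
\end{corollary}

\begin{proof}
For every isometry $A^n\to A_1\cdots A_l$, properties (J1)--(J3) give
\begin{equation}
nJ(A;B|C)_\rho\ge\sum_{j=1}^lJ(A_j;B^n|A_1\cdots A_{j-1}C^n).
\end{equation}
Item 2 now follows from \eqref{eq:formula-I}. For item 1, choose $U$ as in Theorem~\ref{thm:main} and divide the range in part (b) into blocks of $k$ qubits. There are at least $n[\frac12I(A;B|C)-2\delta]/k-O(1)$ such blocks. For large $n$ each has fidelity of recovery below $f$, and so contributes at least $\theta$. Let $n\to\infty$ and then $\delta\to0$.

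For item 3, purify $\rho_{ABC}$ with a system $D$. By (J2) and item 2,
\begin{align}
2H(B)=J(CAD;B)&\ge J(C;B)+J(A;B|C)+J(D;B|AC)\nonumber\\
&\ge I(C;B)+I(A;B|C)+I(D;B|AC)=2H(B).
\end{align}
Each of the three inequalities $J\ge I$ used here must therefore be an equality.
\end{proof}

\subsection{Characterization of the quantum relative entropy}

Let $\bD$ be a real-valued function on the pairs of Definition~\ref{def:pairs}. We call it \textit{additive} if $\bD(x\otimes y)=\bD(x)+\bD(y)$, \textit{monotone} if $x\to y$ implies $\bD(x)\ge\bD(y)$, and \textit{normalized} if $\bD(u)=1$. The next result identifies all additive monotone functions that admit a dimension-independent recoverability theorem.

\begin{corollary}\label{cor:D}
Let $\bD$ be additive and monotone, and let $c>0$. The following are equivalent.
\begin{enumerate}
\item $\bD-cD$ is monotone.
\item $\bD(x)-\bD(y)\ge-c\log F(x|y)$ whenever $x\to y$.
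\item There is $\theta>0$ such that $x\to y$ and $\bD(x)-\bD(y)<\theta$ imply $F(x|y)\ge2^{-\theta/c}$.
\end{enumerate}
Moreover, the relative entropy is the only normalized additive function that satisfies \eqref{eq:wilde-pairs}.
\end{corollary}

\begin{proof}
Statement 1 implies statement 2 by \eqref{eq:wilde-pairs}, and statement 2 clearly implies statement 3. Assume statement 3, and let $x\to y$. Choose $s>\theta/c$, and then $\delta>0$ with $2^{-s}+\delta<2^{-\theta/c}$. Each of the $k$ steps in Theorem~\ref{thm:chain} lowers $\bD$ by at least $\theta$. Hence
\begin{equation}
n\bD(x)+\bD(u)-n\bD(y)\ge\frac{n\theta}s\left[D(x)-D(y)-\delta\right].
\end{equation}
Dividing by $n$ and letting $n\to\infty$, $\delta\to0$, and $s\to\theta/c$ proves statement 1.

Now let $\bD$ be normalized and additive, and suppose that it satisfies \eqref{eq:wilde-pairs}. It is then monotone, so $G\equiv\bD-D$ is monotone by the above. The function $G$ is additive and vanishes on $u$. By additivity it also vanishes on the one-dimensional pair, to which every pair converts, and so $G\ge0$.

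Given $x=(\rho,\sigma)$, choose $k\ge1$ with $\rho\le2^k\sigma$. Then $u^{\otimes k}\to x$: measure the $k$ qubits, prepare $\rho$ if all outcomes are zero, and otherwise prepare $(\sigma-2^{-k}\rho)/(1-2^{-k})$. Thus $G(x)\le kG(u)=0$.
\end{proof}

\begin{remark}
Any guarantee of the form ``a decrease below $\theta$ implies recovery with fidelity at least $f$,'' with $f\in(0,1)$, is statement 3 with $c=\theta/\log(1/f)$. One such guarantee thus implies a logarithmic remainder term at all scales, and that term is already supplied by \eqref{eq:wilde-pairs} for the summand $cD$. Normalization is needed for uniqueness, since adding the max-relative entropy to $D$ preserves both additivity and \eqref{eq:wilde-pairs}.
\end{remark}

\section{Discussion}\label{sec:discuss}

The inequalities of \cite{FR15,Wil15} say that irreversibility has an entropic cost. Corollary~\ref{cor:formula} shows that, in finite dimensions and for many copies, the whole entropic cost is accounted for in this way once the loss of information is divided into suitable steps. The examples of \cite{SR18}, in which recovery is much better than the entropy suggests, concern a single prescribed step. Together with Theorem~\ref{thm:map}, our characterizations show that there is little freedom in the form of a recoverability theorem. Under the composition and normalization assumptions stated above, the entropic quantities and the universal recovery map are each determined by the inequality.

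Several questions remain open. Theorem~\ref{thm:main} says nothing about the $o(n)$ qubits near the thresholds $nr_\pm$, where one may expect a transition of width $\sqrt n$. Its proof uses the full Haar measure, and we do not know whether efficiently implementable unitaries suffice. We also do not know whether the auxiliary pair $u$ can always be removed from Theorem~\ref{thm:chain}, or how the results extend to infinite-dimensional systems.

\appendix

\section{Proof of Proposition~\ref{prop:random}}\label{app:random}

Let $d=|M|$ and $N=|M||C||D|$. For operators $G,G'$ on $M$, define
\begin{equation}
W(G,G')\equiv G\varphi_{MCD}G'^\dag,\qquad W_0\equiv\pi_M\otimes\varphi_{CD}.
\end{equation}
By \eqref{eq:n2}, $\rec{W_0}\le1/|Q|$. It therefore suffices to prove that
\begin{equation}
\E\rec{W(V,V)-W_0}\le144K\ln N/\sqrt d.\label{eq:goal}
\end{equation}

\textit{From Haar to Gaussian matrices.} This comparison follows an argument of Pisier \cite{Pis14}. Let $G$ and $G'$ be independent $d\times d$ matrices with independent centered complex Gaussian entries of variance $1/d$. In the polar decomposition $G=V|G|$, the unitary $V$ is Haar-random and independent of $|G|$.

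The map $\theta\mapsto\E\{|G|\theta|G|\}$ is unitarily covariant and preserves the trace. Hence it equals $\theta\mapsto p\theta+(1-p)\pi_M\Tr\theta$ for some $p$. Computing its trace as a linear map gives $\E(\Tr|G|)^2=pd^2+1-p$. We have $\E\Tr|G|^2=d$ and $\E\Tr|G|^4=2d$, so H\"older's inequality gives $d\le(\E\Tr|G|)^{2/3}(2d)^{1/3}$. Thus $\E(\Tr|G|)^2\ge d^2/2$, and
\begin{equation}
p\ge\frac{d^2/2-1}{d^2-1}\ge\frac13.
\end{equation}

By the form of the map, $\E\{W(G,G)\,|\,V\}-W_0=p\,[W(V,V)-W_0]$. Also $\E W(G',G')=W_0$. Two applications of Jensen's inequality now give
\begin{equation}
\E\rec{W(V,V)-W_0}\le3\,\E\rec{W(G,G)-W(G',G')}.
\end{equation}
The pair $G_\pm\equiv(G\pm G')/\sqrt2$ has the same distribution as the pair $G,G'$, and
\begin{equation}
W(G,G)-W(G',G')=W(G_+,G_-)+W(G_-,G_+).
\end{equation}
Therefore
\begin{equation}
\E\rec{W(V,V)-W_0}\le6\,\E\rec{W(G,G')}.\label{eq:six}
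\end{equation}

\textit{Reduction to an operator norm.} Write $|\varphi\rangle=\sum_{b,w}|w\rangle_M|b\rangle_B|\varphi_{bw}\rangle_{CD}$, and regard each $\varphi_{bw}$ as a $|C|\times|D|$ matrix. Then $W(G,G')=\sum_b|\alpha_b\rangle\langle\beta_b|$, where $|\alpha_b\rangle=\sum_wG|w\rangle|\varphi_{bw}\rangle$ and $|\beta_b\rangle=\sum_wG'|w\rangle|\varphi_{bw}\rangle$.

Arrange the vector $\sqrt d\,G|w\rangle$ as an $|M_1|\times|QM_2|$ matrix $\Gamma_w$. Arrange the complex conjugate of $\sqrt d\,G'|w\rangle$ as an $|M_1Q|\times|M_2|$ matrix $\Gamma'_w$. All entries of these matrices are independent standard complex Gaussian variables. By \eqref{eq:n3}, after reordering tensor factors,
\begin{equation}
\rec{W(G,G')}\le\frac{|M_1|\sqrt{|C||D|}}d\,\Big\Vert\sum_{w,w'}\Gamma_w\otimes\Gamma'_{w'}\otimes\Theta_{ww'}\Big\Vert_\infty,\qquad\Theta_{ww'}\equiv\sum_b\varphi_{bw}\otimes\overline{\varphi_{bw'}}.\label{eq:chaos}
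\end{equation}

\textit{Estimating the Gaussian sum.} Let $\ell=|M_1||Q|$, which bounds both dimensions of each $\Gamma_w$ and $\Gamma_w'$. For fixed matrices $A_w$, the sum $\sum_w\Gamma_w\otimes A_w$ is a Gaussian series with coefficients $|v\rangle\langle v'|\otimes A_w$. Its two variance terms in Theorem~\ref{thm:gauss} are at most $\ell\Vert\sum_wA_wA_w^\dag\Vert_\infty$ and $\ell\Vert\sum_wA_w^\dag A_w\Vert_\infty$. If the sum has at most $N^2$ rows and at most $N^2$ columns, then $2\ln(2N^2)\le6\ln N$ gives
\begin{equation}
\E\Big\Vert\sum_w\Gamma_w\otimes A_w\Big\Vert_\infty\le\sqrt{6\ell\ln N}\left(\Big\Vert\sum_w\langle w|\otimes A_w\Big\Vert_\infty+\Big\Vert\sum_w|w\rangle\otimes A_w\Big\Vert_\infty\right).\label{eq:block}
\end{equation}
The same bound holds for $\Gamma'$.

Apply \eqref{eq:block} to the sum in \eqref{eq:chaos} with $\Gamma'$ fixed, and then apply it to $\Gamma'$ in each of the two resulting terms. Every matrix involved has at most $d^2|C|^2$ rows and $d^2|D|^2$ columns, so the size condition holds. Define
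\begin{equation}
f_b^{(1)}\equiv\sum_w\langle w|\otimes\varphi_{bw},\qquad f_b^{(2)}\equiv\sum_w|w\rangle\otimes\varphi_{bw}.
\end{equation}
The outcome is
\begin{equation}
\E\Big\Vert\sum_{w,w'}\Gamma_w\otimes\Gamma'_{w'}\otimes\Theta_{ww'}\Big\Vert_\infty\le6\ell\ln N\sum_{k,l\in\{1,2\}}\Big\Vert\sum_bf_b^{(k)}\otimes\overline{f_b^{(l)}}\Big\Vert_\infty.\label{eq:four}
\end{equation}

\textit{The four deterministic terms.} Writing $\sum_b(f_b\otimes I)(I\otimes\overline{g_b})$ as a block row times a block column shows that
\begin{equation}
\Big\Vert\sum_bf_b\otimes\overline{g_b}\Big\Vert_\infty\le\Big\Vert\sum_bf_bf_b^\dag\Big\Vert_\infty^{1/2}\Big\Vert\sum_bg_b^\dag g_b\Big\Vert_\infty^{1/2}.\label{eq:cs}
\end{equation}
The sums that occur on the right are marginals of $\varphi$, up to transposition:
\begin{equation}
\begin{aligned}
\sum_bf_b^{(1)}f_b^{(1)\dag}&=\varphi_C,&\qquad\sum_bf_b^{(1)\dag}f_b^{(1)}&=\varphi_{MD}^{\mathsf T},\\
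\sum_bf_b^{(2)}f_b^{(2)\dag}&=\varphi_{MC},&\qquad\sum_bf_b^{(2)\dag}f_b^{(2)}&=\varphi_D^{\mathsf T}.
\end{aligned}
\end{equation}
By \eqref{eq:flat}, we also have $\Vert\varphi_C\Vert_\infty\le K/|C|$ and $\Vert\varphi_D\Vert_\infty\le K/|D|$. For $(k,l)=(1,1)$, $(2,1)$, and $(2,2)$, at least one of the two factors in \eqref{eq:cs} involves $\varphi_{MC}$ or $\varphi_{MD}$. These three terms of \eqref{eq:four} are therefore each at most $K/\sqrt{d|C||D|}$. The term $(1,2)$ equals the term $(2,1)$, as one sees by conjugating and exchanging the tensor factors.

Combining \eqref{eq:chaos} and \eqref{eq:four}, and using $|M_1|\ell=d$, we obtain
\begin{equation}
\E\rec{W(G,G')}\le\frac{|M_1|\sqrt{|C||D|}}d\cdot6\ell\ln N\cdot\frac{4K}{\sqrt{d|C||D|}}=\frac{24K\ln N}{\sqrt d}.
\end{equation}
With \eqref{eq:six}, this proves \eqref{eq:goal} and hence the proposition.\ \rule{0.5em}{0.5em}

\end{document}
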